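\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathscr{F}}
\newcommand{\Lip}{\mathscr{L}}
\newcommand{\Dec}{\mathcal{D}}
\newcommand{\Enc}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\step}[2]{\par\medskip\noindent\textbf{Step #1:} #2\par\smallskip}

\title{Loss Landscapes in Terms of Intrinsic Parameters:\\ Three Are Necessary and Sufficient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A ReLU network can approximate every function in the unit $\alpha$-H\"older ball on $[0,1]^d$ within $\eps$ while only a fixed number of its parameters, the intrinsic ones, depend on the target. We determine how small this number can be if the loss landscape must also be free of barriers. First, we construct a network with three intrinsic parameters whose barriers have height at most $\eps$, simultaneously for all convex $1$-Lipschitz losses and all data distributions. Its size is $O(\eps^{-d/\alpha})$, which is optimal even for approximation alone. Next, we show that two parameters never suffice, whatever the size of the frozen part. Some target then has $\exp(\Omega(\eps^{-d/\alpha}))$ separated valleys, and three samples already force a spurious valley of constant depth. Finally, we prove that $2k+3$ intrinsic parameters are necessary and sufficient to make all sublevel sets $k$-connected up to an arbitrarily small increase of the loss.
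\end{abstract}

\section{Introduction}

Large networks are often adapted to a new task by training a few parameters and freezing the rest. Shen, Yang, and Zhang \cite{SYZ} studied this practice as an approximation problem. They call a parameter \textbf{intrinsic} if it depends on the target function. Their Theorem~2.3 gives a frozen ReLU network $\phi$ such that
\begin{equation}\label{eq:syz}
x\mapsto s\,\phi(x,v)+b
\end{equation}
approximates any H\"older function of given order and constant to a prescribed accuracy, for suitable $s$, $v$, and $b$. The digits of $v$ store the target, while $s$ and $b$ normalize its range. Zhang \cite{Zhang} recently found the optimal total size of networks with few intrinsic parameters.

These results concern representation only. It is suggested in \cite{SYZ} that having fewer intrinsic parameters should also reduce the optimization error, whose study is left open there. There is a natural objection. To change a leading digit of $v$ continuously, one must run through the later digits, and this destroys the rest of the approximation. Nearby functions are thus separated by barriers in parameter space. One might expect this to be the price of every construction with a bounded number of parameters, because the known connectivity guarantees for neural networks rely on overparameterization.

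We show that the objection is valid for every model with at most two intrinsic parameters, and that it can be overcome with three. Our networks have the form
\begin{equation}\label{eq:arc}
\Phi(\cdot,\theta)=\Dec\big(G(\theta)\big),
\end{equation}
where $G$ extracts digits from $\theta$ and $\Dec$ turns the digits into a function. Both are independent of the target. One coordinate of $\theta$ stores the digits. The other two make it possible to change any single digit continuously while all the others stay fixed.

This paper makes three contributions.
\begin{itemize}
\item With three intrinsic parameters, a ReLU network of optimal size can follow the straight segment between any two of its functions within $\eps$. Hence no convex risk has a barrier higher than $\eps$. See Theorem~\ref{thm:three}.
\item With two intrinsic parameters, every continuous universal model has exponentially many valleys, and every universal ReLU network has a spurious valley of constant depth. The first bound has the optimal order in the exponent and also applies to \eqref{eq:syz}. See Theorems~\ref{thm:many} and \ref{thm:spurious}.
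\item Each further degree of connectivity of the sublevel sets costs exactly two more parameters, and the optimal order of the size is kept. See Theorem~\ref{thm:k}.
\end{itemize}

Section~\ref{sec:main} states the theorems and compares them with earlier work. Section~\ref{sec:example} illustrates the construction, and Section~\ref{sec:conclusion} concludes. All proofs are in the appendix.

\section{Main results and further interpretation}\label{sec:main}

\subsection{Main results}

Fix $d\ge1$ and $\alpha\in(0,1]$. The target space is
\[
\F=\big\{f:[0,1]^d\to[0,1]\ :\ |f(x)-f(y)|\le\|x-y\|_\infty^\alpha\text{ for all }x,y\big\}.
\]
A \textbf{model with $n$ intrinsic parameters} is a continuous map $\Phi:[0,1]^d\times\R^n\to\R$, and we write $\Phi_\theta=\Phi(\cdot,\theta)$. It is \textbf{$\eps$-universal} if for every $f\in\F$ some $\theta$ satisfies $\|\Phi_\theta-f\|_\infty\le\eps$. It is a \textbf{ReLU model} if $\Phi_\theta$ is realized by a fixed ReLU architecture whose weights and biases are affine functions of $\theta$. Thus the intrinsic parameters may be placed anywhere and may be shared. In our constructions they enter only through the map $x\mapsto(x,\theta)$, as $v$ does in \eqref{eq:syz}.

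A \textbf{convex risk} is a convex functional $R$ on the continuous functions $[0,1]^d\to[0,1]$ such that $|R(g)-R(g')|\le\|g-g'\|_\infty$. One example is $\frac12\mathbb{E}|g(x)-y|^2$, for any empirical or population distribution with labels $y\in[0,1]$. Another is $\|g-f\|_{L^p(\mu)}$, for $p\in[1,\infty]$ and a probability measure $\mu$.

\begin{theorem}\label{thm:three}
For every $\eps\in(0,1)$ there is an $\eps$-universal ReLU model $\Phi$ with three intrinsic parameters, values in $[0,1]$, width at most $C$, and depth at most $C\eps^{-d/\alpha}$, where $C=C(d,\alpha)$, with the following property. Any $\theta,\theta'\in\R^3$ are joined by a continuous path $p:[0,1]\to\R^3$ such that
\[
R(\Phi_{p(\lambda)})\le(1-\lambda)R(\Phi_{\theta})+\lambda R(\Phi_{\theta'})+\eps
\]
for every $\lambda\in[0,1]$ and every convex risk $R$.
\end{theorem}

In particular, from any initial point one can reach any better point without ever exceeding the initial risk by more than $\eps$. The network does not depend on the number or the location of the samples. Its size is optimal up to a constant: by the lower bound in \cite{Zhang}, an $\eps$-universal fully connected ReLU model with a fixed number of intrinsic parameters has $\Omega(\eps^{-d/\alpha})$ parameters in total.

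Our lower bounds use only the root mean square error with noiseless labels,
\[
E_f(\theta)=\|\Phi_\theta-f\|_{L^2(\mu)},\qquad f\in\F.
\]
For the network of Theorem~\ref{thm:three}, the set $\{E_f\le2\eps\}$ lies in a single path component of $\{E_f\le3\eps\}$. With one parameter fewer, the number of components becomes exponential.

\begin{theorem}\label{thm:many}
Let $\mu$ be Lebesgue measure. There is $\gamma=\gamma(d,\alpha)>0$ such that the following holds for all $\eps\in(0,1)$ and $K\ge2$. Let $\Phi$ be an $\eps$-universal model that either has at most two intrinsic parameters or has the form $\Psi(x,\theta_1,\theta_2)+\theta_3$. Then, for some $f\in\F$, the set $\{E_f\le2\eps\}$ meets at least
\[
\gamma K^{-2}\exp\big(\gamma K^{-4-d/\alpha}\,\eps^{-d/\alpha}\big)
\]
path components of $\{E_f\le K\eps\}$.
\end{theorem}

The second form covers \eqref{eq:syz} for every continuous $\phi$. For fixed $K$, the order of the exponent is optimal. Indeed, $\F$ has an $\eps$-net of cardinality $\exp(O(\eps^{-d/\alpha}))$ \cite{KT}. A polygonal curve through this net is a one-parameter model, and $E_f$ is convex on each of its segments.

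The valleys counted in Theorem~\ref{thm:many} all contain good approximations. The next theorem gives a valley that contains none, and whose depth does not decrease as the network grows.

\begin{theorem}\label{thm:spurious}
Let $\mu$ have finite support with at least three points. There is $\gamma=\gamma(\mu)>0$ such that every ReLU model with at most two intrinsic parameters admits $f\in\F$ and a point $\theta$ with the following property. Every continuous path that starts at $\theta$ and stays in $\{E_f\le E_f(\theta)+\gamma\}$ also stays in $\{E_f>\gamma\}$.
\end{theorem}

If the model is $\eps$-universal, then $\inf E_f\le\eps$. So the valley is spurious whenever $\eps\le\gamma$.

The nonempty sublevel sets of a convex function are contractible, so it is natural to ask for more than connectedness. Call $E:\R^n\to\R$ \textbf{$(k,\delta)$-connected} if, for every level $t$ and every $0\le q\le k$, each continuous map from the sphere $S^q$ to $\{E\le t\}$ extends to a continuous map from the ball $D^{q+1}$ to $\{E\le t+\delta\}$.

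\begin{theorem}\label{thm:k}
Let $k\ge0$ be an integer.
\begin{enumerate}
\item[(i)] For every $\eps\in(0,1)$ there is an $\eps$-universal ReLU model with $2k+3$ intrinsic parameters and values in $[0,1]$ such that $\theta\mapsto R(\Phi_\theta)$ is $(k,\eps)$-connected for every convex risk $R$. Its width is at most $C$ and its depth is at most $C\eps^{-d/\alpha}$, where $C=C(d,\alpha,k)$.
\item[(ii)] Suppose that the support of $\mu$ has at least $2k+3$ points. There is $\gamma=\gamma(\mu,k)>0$ such that, for every $\gamma$-universal model with at most $2k+2$ intrinsic parameters, some $E_f$ with $f\in\F$ is not $(k,\gamma)$-connected.
\end{enumerate}
\end{theorem}

\subsection{Further interpretation}

\subsubsection{Error analysis}

The inference error is split in \cite{SYZ} into approximation, optimization, and generalization errors. Theorem~\ref{thm:spurious} is a worst-case lower bound for the second of these. With two intrinsic parameters, any training method that moves continuously and never increases the loss has an optimization error bounded away from zero for some target and some initial point. Enlarging the frozen network reduces the approximation error but does not affect this bound.

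Theorem~\ref{thm:three} removes the obstruction, up to a tolerance $\eps$. It asserts that good paths exist, and it does not assert that gradient descent finds them. Our landscape has plateaus, and shallow local minima are not excluded. As in \cite{SYZ,Zhang}, high precision is required. This is unavoidable, since an $\eps$-net of $\F$ cannot be indexed by $o(\eps^{-d/\alpha})$ bits \cite{KT}.

\subsubsection{Related work}

Approximation with few intrinsic parameters rests on bit extraction \cite{BMM}. Storing a function by its increments, as we do, goes back to \cite{KT} and was used for deep networks in \cite{Yar}. The sharpest earlier result known to us is the rate $(P\min\{n,P\})^{-\alpha/d}$ for ReLU networks whose $P$ parameters depend affinely on $n\ge4$ intrinsic ones \cite{Zhang}. It gives no guarantee on the landscape. Theorems~\ref{thm:three} and \ref{thm:k} add such a guarantee at the same rate for fixed $n$.

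Connected sublevel sets and the absence of spurious valleys have been proved when a trainable layer is as wide as the sample size or as the dimension of a feature space \cite{VBB,Ng19}. Width of the order of the sample size is necessary for connectivity in two-layer networks \cite{Ng21}. Approximate connectivity is known as the trainable width grows \cite{FB,Bat}, and between dropout-stable solutions \cite{Kud}. In Theorem~\ref{thm:three}, the number of trainable parameters depends on neither the sample size nor the tolerance. On the negative side, Christof \cite{Chr} shows that expressive conic models with unrealizable labels have spurious minima or basins, or else infinitely many best approximations, for some labels. Theorem~\ref{thm:spurious} gives a depth that is uniform over all networks for targets in a fixed bounded class. Theorem~\ref{thm:three} shows that no such depth exists with three parameters.

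The numbers $3$ and $2k+3$ have a history in topology. Keldysh \cite{Kel} mapped the three-dimensional cube onto a cube of higher dimension with connected fibers, and Chernavskii \cite{Che} extended her construction to higher connectivity. These maps are the qualitative antecedents of our upper bounds. Their combinatorial counterparts are neighborly cubical spheres and polytopes \cite{BBC,JZ}, which realize the $r$-skeleton of a large cube inside a $(2r+1)$-sphere. Our extractor is modeled on these objects and on the deformed cubes of \cite{KM}. What we add is an explicit map whose network size is linear in the number of digits and whose lifting error does not depend on that number. Theorem~\ref{thm:k}(ii) is a direct application of the van Kampen--Flores theorem. Theorems~\ref{thm:many} and \ref{thm:spurious} need more. The first combines planarity with a product code and the counting idea of \cite{KST}. The second uses the Euler-formula obstruction familiar from finite planar covers and emulators of graphs.

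\section{An explicit example}\label{sec:example}

We describe the extractor $G$ for three parameters. Let $\sigma(u)=\max\{u,0\}$. For $t=(\xi,\eta)\in\R^2$ and $j=1,\dots,B$, put
\begin{equation}\label{eq:a}
a_j(t)=\sigma\big(\eta-2|\xi-j\eta|\big).
\end{equation}
Positivity of $a_j(t)$ requires $\eta>0$ and $|\xi/\eta-j|<\frac12$, so at most one $a_j(t)$ is nonzero. Also, $a_j(t)=u$ when $t=u\,(j,1)$ with $u\ge0$. For $\theta=(v,t)$, set $c_j=a_j(t)$ and
\begin{equation}\label{eq:z}
z_1=v,\qquad z_{j+1}=4|z_j|-3+c_j,\qquad G_j(\theta)=\max\{-1,\min\{1,2z_j\}\}.
\end{equation}

With $t=0$ this is ordinary bit extraction. Given $u\in\{-1,1\}^B$, define
\begin{equation}\label{eq:back}
z_{B+1}=0,\qquad z_j=u_j(z_{j+1}+3)/4\quad\text{for }j=B,\dots,1.
\end{equation}
Then $\frac12\le u_jz_j\le1$ for all $j\le B$, so $G(z_1,0)=u$.

To flip the $j$-th digit, $z_j$ has to pass through $0$. If $t=0$, this forces $z_{j+1}=-3$ and erases all later digits. Instead, keep $z_{j+1}$ fixed and, for $\lambda\in[-1,1]$, take
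\[
z_j=\lambda(z_{j+1}+3)/4,\qquad t=(1-|\lambda|)(z_{j+1}+3)\,(j,1),
\]
with $z_{j-1},\dots,z_1$ given by \eqref{eq:back}. This is a path of two segments in $\R^3$. Along it, $G_j$ goes from $-1$ to $1$ and all other digits are constant. Appendix~\ref{app:lift} extends this observation to arbitrary starting points and to families of paths.

\section{Conclusion}\label{sec:conclusion}

One intrinsic parameter is enough to approximate the H\"older ball. Exactly three are needed if the loss barriers must be arbitrarily low as well, and exactly $2k+3$ are needed for approximately $k$-connected sublevel sets. These properties cost only a constant factor in network size. With two parameters the failure is exponential in $\eps^{-d/\alpha}$. We do not know whether a similar exponential bound holds for the number of independent holes when $k\ge1$ and there are $2k+2$ parameters.

\begin{thebibliography}{99}\small
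\bibitem{BBC} E. K. Babson, L. J. Billera, and C. S. Chan. Neighborly cubical spheres and a cubical lower bound conjecture. \emph{Israel J. Math.} 102, 1997.
\bibitem{BSS} I. B\'ar\'any, S. B. Shlosman, and A. Sz\H{u}cs. On a topological generalization of a theorem of Tverberg. \emph{J. London Math. Soc.} (2) 23, 1981.
\bibitem{BMM} P. L. Bartlett, V. Maiorov, and R. Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. \emph{Neural Computation} 10, 1998.
\bibitem{Bat} S. Baturin. From approximation rates to loss-landscape barrier decay in shallow ReLU networks. arXiv:2602.17596, 2026.
\bibitem{Bj} A. Bj\"orner. Topological methods. In \emph{Handbook of Combinatorics}, Elsevier, 1995.
\bibitem{Che} A. V. Chernavskii. A generalization of Keldysh's construction of a monotone map of a cube onto a cube of higher dimension. \emph{Russian Math. Surveys} 40(4), 1985.
\bibitem{Chr} C. Christof. On the stability properties and the optimization landscape of training problems with squared loss for neural networks and general nonlinear conic approximation schemes. \emph{JMLR} 22, 2021.
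\bibitem{FB} C. D. Freeman and J. Bruna. Topology and geometry of half-rectified network optimization. \emph{ICLR}, 2017.
\bibitem{JZ} M. Joswig and G. M. Ziegler. Neighborly cubical polytopes. \emph{Discrete Comput. Geom.} 24, 2000.
\bibitem{Kel} L. V. Keldysh. Monotone mapping of a cube onto a cube of higher dimension. \emph{Mat. Sb.} 41(83), 1957.
\bibitem{KM} V. Klee and G. J. Minty. How good is the simplex algorithm? In \emph{Inequalities III}, Academic Press, 1972.
\bibitem{KT} A. N. Kolmogorov and V. M. Tikhomirov. $\eps$-entropy and $\eps$-capacity of sets in function spaces. \emph{Uspekhi Mat. Nauk} 14(2), 1959.
\bibitem{KST} T. K\H{o}v\'ari, V. T. S\'os, and P. Tur\'an. On a problem of K. Zarankiewicz. \emph{Colloq. Math.} 3, 1954.
\bibitem{Kud} R. Kuditipudi, X. Wang, H. Lee, Y. Zhang, Z. Li, W. Hu, S. Arora, and R. Ge. Explaining landscape connectivity of low-cost solutions for multilayer nets. \emph{NeurIPS}, 2019.
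\bibitem{Mat} J. Matou\v{s}ek. \emph{Using the Borsuk--Ulam Theorem}. Springer, 2003.
\bibitem{Ng19} Q. Nguyen. On connected sublevel sets in deep learning. \emph{ICML}, 2019.
\bibitem{Ng21} Q. Nguyen. A note on connectivity of sublevel sets in deep learning. arXiv:2101.08576, 2021.
\bibitem{SYZ} Z. Shen, H. Yang, and S. Zhang. Deep network approximation in terms of intrinsic parameters. \emph{ICML}, 2022. arXiv:2111.07964.
\bibitem{Tut} W. T. Tutte. Toward a theory of crossing numbers. \emph{J. Combin. Theory} 8, 1970.
\bibitem{VBB} L. Venturi, A. S. Bandeira, and J. Bruna. Spurious valleys in one-hidden-layer neural network optimization landscapes. \emph{JMLR} 20, 2019.
\bibitem{Yar} D. Yarotsky. Optimal approximation of continuous functions by very deep ReLU networks. \emph{COLT}, 2018.
\bibitem{Zhang} S. Zhang. Sharp approximation rates for neural networks with affine latent parameterizations. arXiv:2608.31157, 2026.
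\end{thebibliography}

\appendix

\section{Proofs of main theorems}

The upper bounds follow from an auxiliary result, Theorem~\ref{thm:lift}, whose proof is in Appendix~\ref{app:lift}. The lower bounds are proved directly.

\subsection{Notations and standard facts}

All paths and maps between topological spaces are continuous. A space is \emph{$k$-connected} if it is nonempty and every map into it from $S^q$, $0\le q\le k$, extends to $D^{q+1}$. Thus $(-1)$-connected means nonempty, and for $k\le-2$ we impose no condition. The \emph{$q$-skeleton} of a complex is the union of its cells of dimension at most $q$. The $q$-skeleton of a cube is $(q-1)$-connected. We use four further facts.
\begin{itemize}
\item[(F1)] \emph{Carrier lemma.} To each cell $\tau$ of a finite polyhedral complex, assign a $(\dim\tau-1)$-connected subset $U(\tau)$ of a fixed space, with $U(\tau')\subseteq U(\tau)$ whenever $\tau'\subseteq\tau$. A map on a subcomplex that sends each cell $\tau$ into $U(\tau)$ extends to such a map on the whole complex. This follows by induction on the dimension of the cells.
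\item[(F2)] \emph{Gluing lemma} \cite{Bj}. If two subcomplexes of a simplicial complex are $k$-connected and their intersection is $(k-1)$-connected, then their union is $k$-connected.
\item[(F3)] \emph{Deleted products} \cite{BSS}. For $1\le q\le r$, the space of $q$-tuples of probability vectors in $\R^r$ with pairwise disjoint supports is $(r-q-1)$-connected. Theorem~\ref{thm:three} needs only the trivial case $r=1$.
\item[(F4)] \emph{Van Kampen--Flores and Hanani--Tutte theorems} \cite{Mat,Tut}. Under any map from the $r$-skeleton of the $(2r+2)$-simplex to $\R^{2r}$, some two disjoint faces have intersecting images. Under any map from $K_{3,3}$ to $\R^2$, some two disjoint edges have intersecting images.
\end{itemize}

\subsection{Proofs of Theorems~\ref{thm:three} and \ref{thm:k}(i)}

\begin{theorem}\label{thm:lift}
Let $r\ge1$ and $\eps\in(0,1)$. There are a convex set $\Lip$ of continuous functions $[0,1]^d\to[0,1]$ and an $\eps$-universal ReLU model $\Phi$ with $2r+1$ intrinsic parameters such that:
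\begin{enumerate}
\item[(a)] The width is at most $C$ and the depth is at most $C\eps^{-d/\alpha}$, where $C=C(d,\alpha,r)$.
\item[(b)] $\Phi_\theta\in\Lip$ for every $\theta\in\R^{2r+1}$.
\item[(c)] Let $A$ be a finite simplicial complex of dimension at most $r$, and let $A_0$ be a subcomplex. Suppose that $g:A\to\Lip$ and $p:A_0\to\R^{2r+1}$ satisfy $\Phi_{p(a)}=g(a)$ on $A_0$. Then $p$ extends to $A$ with $\|\Phi_{p(a)}-g(a)\|_\infty\le\eps$ for all $a\in A$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:three}]
Apply Theorem~\ref{thm:lift} with $r=1$, $A=[0,1]$, $A_0=\{0,1\}$, and $g(\lambda)=(1-\lambda)\Phi_\theta+\lambda\Phi_{\theta'}$. Then $R(\Phi_{p(\lambda)})\le R(g(\lambda))+\eps$, and the claim follows from the convexity of $R$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:k}(i)]
Take $r=k+1$. Let $q\le k$, and let $p:S^q\to\R^{2r+1}$ satisfy $R(\Phi_{p(a)})\le t$ for all $a$. Fix $a_0\in S^q$ and define $g:D^{q+1}\to\Lip$ by
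\[
g(\lambda a)=\lambda\Phi_{p(a)}+(1-\lambda)\Phi_{p(a_0)}\qquad\text{for }a\in S^q,\ \lambda\in[0,1].
\]
By convexity, $R\circ g\le t$. The extension given by Theorem~\ref{thm:lift}(c) therefore has risk at most $t+\eps$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:many}}

We show that if every target had few valleys, then many short paths could be assembled into a drawing of $K_{3,3}$ that violates (F4). In this subsection $\|\cdot\|$ is the $L^2$-norm.

\begin{proof}[Proof of Theorem~\ref{thm:many}]
Fix a nonzero function $\psi$ on $\R^d$ that is supported in $[0,1]^d$, has integral zero, and is $1$-Lipschitz for $\|\cdot\|_\infty$. Then $|\psi|\le\frac12$. Put
\[
N=\lceil37K^2\rceil,\qquad m=\Big\lfloor\Big(\frac{\|\psi\|}{\eps\sqrt{2N}}\Big)^{1/\alpha}\Big\rfloor.
\]
We will find a target for which the number of components is at least
\begin{equation}\label{eq:goal}
\frac1{4N}\exp\Big(\frac{m^d}{144N^2}\Big).
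\end{equation}
This implies the theorem, because $N\le38K^2$ and $\lfloor y\rfloor^d\ge(y/2)^d-1$ for $y\ge0$. If $m^d<N$, then \eqref{eq:goal} is less than $1$ and there is nothing to prove. So assume $m^d\ge N$, and put $L=\lfloor m^d/N\rfloor\ge m^d/(2N)$.

\step{1}{Construct a product family of targets.}
The functions $\psi_i(x)=m^{-\alpha}\psi(mx-i)$, for $i\in\{0,\dots,m-1\}^d$, are orthogonal. They have mean zero and norm $\nu=\|\psi\|m^{-\alpha-d/2}$. Any sum $\sum_i\omega_i\psi(\cdot-i)$ with $|\omega_i|\le1$ is $1$-Lipschitz and bounded by $\frac12$, so it is $\alpha$-H\"older with constant $1$. Hence $\frac12+\sum_i\omega_i\psi_i\in\F$. Choose $NL$ of the $\psi_i$ and label them $\psi_{j,l}$, with $j\le N$ and $l\le L$.

By Hoeffding's inequality, a Hamming ball of radius $L/4$ contains at most a fraction $e^{-L/8}$ of $\{0,1\}^L$. A greedy choice therefore gives a set $\Sigma\subseteq\{0,1\}^L$ of size $q\ge e^{L/8}$ with pairwise Hamming distances at least $L/4$. For a \emph{word} $w=(w_1,\dots,w_N)\in\Sigma^N$, define
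\[
f_w=\frac12+\frac{\eps}{\nu\sqrt L}\sum_{j=1}^N\sum_{l=1}^Lw_{j,l}\,\psi_{j,l}.
\]
Since $\nu\sqrt L\ge\|\psi\|m^{-\alpha}/\sqrt{2N}\ge\eps$, we have $f_w\in\F$. Words that differ in one position give targets at distance at most $\eps$. If $w$ and $w'$ differ in all $N$ positions, then, as $f_w-f_{w'}$ has mean zero,
\begin{equation}\label{eq:far}
\|f_w-f_{w'}-b\|\ge\|f_w-f_{w'}\|\ge\eps\sqrt N/2>2(K+1)\eps\qquad\text{for every }b\in\R.
\end{equation}

For each word choose a parameter $\theta_w$ with $\|\Phi_{\theta_w}-f_w\|\le\eps$. A \emph{line in direction $j$} is a set of $q$ words that agree outside position $j$. For each line $\ell$, let $f_\ell$ be the target of one of its words. Then $E_{f_\ell}(\theta_w)\le2\eps$ for all $w\in\ell$. Partition $\ell$ into \emph{classes} according to the path component of $\{E_{f_\ell}\le K\eps\}$ that contains $\theta_w$. Let $M$ be the largest number of classes on a line. It suffices to bound $M$ from below by \eqref{eq:goal}.

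\step{2}{Show that many pairs of words are linked.}
The \emph{hybrids} of an ordered pair $(w,w')$ are the words
\[
(w'_1,\dots,w'_j,w_{j+1},\dots,w_N),\qquad j=0,\dots,N.
\]
Call the pair \emph{linked} if, for each $j\ge1$, hybrids $j-1$ and $j$ lie in the same class of their line in direction $j$. For a linked pair, concatenation gives a path from $\theta_w$ to $\theta_{w'}$ along which $\Phi_\theta$ is always within $(K+1)\eps$ of the target of some hybrid.

Start with all words. As long as some class has at least one but fewer than $q/(2NM)$ remaining words, delete those words. There are at most $Nq^{N-1}M$ classes, and each is used at most once. Hence at least $q^N/2$ words survive, and every class containing a survivor contains at least $q/(2NM)$ survivors.

From any survivor, move to a survivor in its class in direction $1$, then likewise in direction $2$, and so on up to $N$. Staying in place is allowed. Different choices give different final words, and each final word forms a linked pair with the initial word. So the fraction $\rho$ of linked ordered pairs satisfies
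\begin{equation}\label{eq:rho}
\rho\ge\tfrac12(2NM)^{-N}.
\end{equation}

\step{3}{Apply planarity.}
Choose six independent uniform words $w^1,w^2,w^3,u^1,u^2,u^3$. By two applications of Jensen's inequality, the probability that all nine pairs $(w^i,u^j)$ are linked is
\[
\mathbb{E}_{w^1,w^2,w^3}\Big[\mathbb{P}_u\big((w^i,u)\text{ is linked for }i=1,2,3\big)^3\Big]
\ge\Big(\mathbb{E}_u\big[\mathbb{P}_w((w,u)\text{ is linked})^3\big]\Big)^3\ge\rho^9.
\]
The probability that two of the six words agree in some position is at most $15N/q$.

Suppose that $\rho^9>15N/q$. Then we can choose the six words so that all nine pairs are linked and no two words agree in any position. The nine paths from Step~2 define a map from $K_{3,3}$ to parameter space. Discarding $\theta_3$, if it is present, gives a map to $\R^2$.

By (F4), the images of two disjoint edges meet. Hence a function on the first path and a function on the second differ by a constant. Each is within $(K+1)\eps$ of the target of a hybrid of its edge. Hybrids of disjoint edges differ in every position, so this contradicts \eqref{eq:far}.

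Therefore $\rho^9\le15N/q$. By \eqref{eq:rho},
\[
(2NM)^{9N}\ge\frac{q}{7680N}\ge2^{-9N}e^{L/8}.
\]
Thus $M\ge e^{L/(72N)}/(4N)$, and \eqref{eq:goal} follows from $L\ge m^d/(2N)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:spurious}}

In this subsection and the next, $\|\cdot\|$ and all distances between functions refer to $L^2(\mu)$.

\begin{lemma}\label{lem:embed}
Suppose that the support of $\mu$ has at least $2r+1$ points. Then every finite simplicial complex of dimension at most $r$ has a map into $\F$ that is affine on each simplex and injective as a map into $L^2(\mu)$.
\end{lemma}

\begin{proof}
Take distinct points $x_1,\dots,x_{2r+1}$ in the support. For small $\delta>0$, the functions $\sigma(\delta-\|x-x_i\|_\infty)$ belong to $\F$ and are nonzero and orthogonal in $L^2(\mu)$. Together with $0$, they span a $(2r+1)$-simplex in the convex set $\F$. Place the vertices of the complex in this simplex so that any $2r+2$ or fewer of them are affinely independent.
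\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:spurious}]
By Lemma~\ref{lem:embed}, draw $K_{4,4}$ in $\F$ with straight edges and no crossings. We call its eight vertices \emph{colors}, and write $f_u$ for the function at color $u$. Choose $\rho>0$ so that each $f_u$ is at distance more than $3\rho$ from every edge not containing $u$. In particular, it is at distance more than $3\rho$ from every other $f_{u'}$. By compactness, there is $\gamma\in(0,\rho/10)$ with the following property:
\begin{quote}
If two points on distinct edges are within $10\gamma$ of each other, then the edges share a color $u$, and both points are within $\rho$ of $f_u$.
\end{quote}
By adding unused parameters, we may assume $\theta\in\R^2$. Suppose that the conclusion fails. Then:
\begin{itemize}
\item[$(*)$] For every $f\in\F$ and every $\theta$, there is a path in $\{E_f\le E_f(\theta)+\gamma\}$ from $\theta$ to a point of $\{E_f\le\gamma\}$.
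\end{itemize}

\step{1}{Lift the edges to the plane.}
The set $V_u=\{E_{f_u}\le\gamma\}$ is nonempty by $(*)$. It is semialgebraic, because $\mu$ has finite support and $\Phi$ is a ReLU model. So it has finitely many path components. Choose one \emph{base point of color $u$} in each of them.

For every base point of color $u$ and each of the four neighbors $u'$ of $u$, we construct a polygonal path $p$ from that point to a base point of color $u'$, with
\begin{equation}\label{eq:track}
\|\Phi_{p(\lambda)}-e(\lambda)\|\le5\gamma,\qquad\text{where }e(\lambda)=(1-\lambda)f_u+\lambda f_{u'}.
\end{equation}
Divide $e$ into segments of length at most $\gamma$. Apply $(*)$ repeatedly, taking the end of the next segment as the target. Each application starts within $2\gamma$ of its target, stays within $3\gamma$, and ends within $\gamma$. At the end of the last segment, continue inside $V_{u'}$ to a base point. Parameterizing each piece over its segment gives \eqref{eq:track} with $4\gamma$. A sufficiently close polygonal path with the same endpoints then satisfies \eqref{eq:track}. We say that $p$ lies \emph{over} the edge $\{u,u'\}$.

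Let $A_u$ be the union of the initial and final pieces of these paths on which $\|e(\lambda)-f_u\|\le\rho$. Every point of $A_u$ is joined inside $A_u$ to a base point of color $u$, and $E_{f_u}\le\rho+5\gamma$ on $A_u$. By \eqref{eq:track} and the choice of $\rho$ and $\gamma$:
\begin{enumerate}
\item[(i)] the sets $A_u$ are pairwise disjoint;
\item[(ii)] a path over an edge not containing $u$ does not meet $A_u$;
\item[(iii)] paths over distinct edges meet only in $\bigcup_uA_u$.
\end{enumerate}

\step{2}{Color and contract.}
The union of these finitely many polygonal paths is a finite plane graph. Subdivide it so that each path is a walk and each $A_u$ is a subgraph. Give the vertices of $A_u$ color $u$, which is consistent by (i). Then traverse the walks one after another, and give each uncolored vertex the color of its predecessor.

Two properties hold throughout this process. First, every colored vertex is joined to a base point of its color by a monochromatic path. Second, every colored vertex on a walk over $\{u,u'\}$ has color $u$ or $u'$. The second property holds initially by (ii). It is preserved because, by (iii), all walks through a newly colored vertex lie over the same edge.

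Contract each monochromatic component to a vertex, and delete loops and repeated edges. The result is a finite simple planar graph. It is bipartite, since the ends of each edge have colors that are adjacent in $K_{4,4}$. A component of color $u$ contains a base point of color $u$. For each neighbor $u'$, the walk from that base point over $\{u,u'\}$ leaves the component, and the first vertex outside it has color $u'$. So every degree is at least $4$. This is impossible, because a simple bipartite planar graph on $V\ge3$ vertices has at most $2V-4$ edges.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:k}(ii)}

\begin{proof}
Let $r=k+1$, let $A$ be the $r$-skeleton of the $(2r+2)$-simplex, and let $e:A\to\F$ be given by Lemma~\ref{lem:embed}. Let $\Delta>0$ be the least distance between the images of disjoint faces, and put $\gamma=\Delta/(6r+3)$. Suppose that a $\gamma$-universal model with $n\le2r$ intrinsic parameters makes every $E_f$ $(k,\gamma)$-connected.

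Subdivide $A$ so that the image of every simplex has diameter at most $\gamma$. We construct $p:A\to\R^n$ such that
\[
\|\Phi_{p(a)}-e(a)\|\le(3q+1)\gamma\quad\text{on the $q$-skeleton of the subdivision},\qquad q=0,\dots,r.
\]
For $q=0$, use universality. Given a $(q+1)$-simplex $\tau$, choose $f\in e(\tau)$. Then $E_f\circ p\le(3q+2)\gamma$ on $\partial\tau$. Since $q\le k$, the map $p$ extends to $\tau$ with $E_f\circ p\le(3q+3)\gamma$. This gives the bound $(3q+4)\gamma$ on $\tau$, as required.

Since $2(3r+1)\gamma<\Delta$, the map $p$ sends disjoint faces of the original complex to disjoint subsets of $\R^n\subseteq\R^{2r}$. This contradicts (F4).
\end{proof}

\section{Proof of Theorem~\ref{thm:lift}}\label{app:lift}

\subsection{Sketch of proof}

We describe a function by its increments along a path through a grid. Function values are then partial sums, so the relevant norm on the cube $Q=[-1,1]^B$ is
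\[
\|b\|_*=\max_{1\le j\le B}|b_1+\dots+b_j|\le\|b\|_1.
\]
A family of functions is lifted first to $Q$, and then from $Q$ to parameter space.

The second lift uses $r$ copies of the control in Section~\ref{sec:example}. For $\theta=(v,t_1,\dots,t_r)\in\R\times(\R^2)^r$, define $G(\theta)\in Q$ by \eqref{eq:z}, with
\begin{equation}\label{eq:c}
c_j=a_j(t_1)+\dots+a_j(t_r).
\end{equation}
The essential feature of the next proposition is that its bound does not depend on $B$.

\begin{proposition}\label{prop:G}
Let $r,B\ge1$. Let $A$ be a finite simplicial complex of dimension at most $r$, and let $A_0$ be a subcomplex, possibly empty. Suppose that $\beta:A\to Q$ and $p:A_0\to\R^{2r+1}$ satisfy $G\circ p=\beta$ on $A_0$. Then $p$ extends to $A$ with
\[
\|G(p(a))-\beta(a)\|_*\le6(r+1)^2\qquad\text{for all }a\in A.
\]
\end{proposition}

Its proof is given in Section~\ref{sec:prop}.

\subsection{Constructive proof}

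\begin{proof}[Proof of Theorem~\ref{thm:lift}]
We proceed in four steps.

\step{1}{Choose the grid and the set $\Lip$.}
Put
\[
C_r=6(r+1)^2,\qquad m=\big\lceil((C_r+3)/\eps)^{1/\alpha}\big\rceil,\qquad h=m^{-\alpha},\qquad\Lambda=mh.
\]
Then $(C_r+3)h\le\eps$ and $\Lambda\ge1$. Let $\Lip$ be the convex set of functions $[0,1]^d\to[0,1]$ that are $\Lambda$-Lipschitz for $\|\cdot\|_\infty$. For $f\in\F$, the function
\[
\widetilde f(x)=\min_{y\in[0,1]^d}\big(f(y)+\Lambda\|x-y\|_\infty\big)
\]
belongs to $\Lip$. Since $u^\alpha\le h+\Lambda u$ for all $u\ge0$, it satisfies $f-h\le\widetilde f\le f$.

List the $P=(m+1)^d$ points of $\{0,\frac1m,\dots,1\}^d$ as $x_1,\dots,x_P$ in a snake order, so that consecutive points are at distance $1/m$. Set $B=m+P-1$.

\step{2}{Construct the decoder and an encoder.}
For $b\in Q$, let $y_i(b)=h(b_1+\dots+b_{m+i-1})$ and define $\Dec b\in\Lip$ by
\[
(\Dec b)(x)=\min\Big\{1,\ \min_{1\le i\le P}\big(\sigma(y_i(b))+\Lambda\|x-x_i\|_\infty\big)\Big\}.
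\]
For $g\in\Lip$, let $\Enc g\in Q$ have its first $m$ entries equal to $g(x_1)/\Lambda$, followed by the entries $(g(x_{i+1})-g(x_i))/h$ for $i=1,\dots,P-1$. Then $y_i(\Enc g)=g(x_i)$. The definitions give
\begin{equation}\label{eq:lip}
\|\Dec b-\Dec b'\|_\infty\le h\|b-b'\|_*,\qquad\|\Enc g-\Enc g'\|_*\le\|g-g'\|_\infty/h.
\end{equation}
Since $g$ is $\Lambda$-Lipschitz and every point is within $1/(2m)$ of the grid,
\begin{equation}\label{eq:DE}
g\le\Dec\Enc g\le g+h.
\end{equation}

We also need the identity
\begin{equation}\label{eq:fiber}
\Dec\big(\lambda b+(1-\lambda)\Enc\Dec b\big)=\Dec b\qquad\text{for }b\in Q,\ \lambda\in[0,1].
\end{equation}
To prove it, let $g=\Dec b$ and $b'=\lambda b+(1-\lambda)\Enc g$. We have $0\le g(x_i)\le\sigma(y_i(b))$, and $y_i(b')$ lies between $y_i(b)$ and $g(x_i)$. As $\sigma$ is monotone, $g(x_i)\le\sigma(y_i(b'))\le\sigma(y_i(b))$. Together with \eqref{eq:DE}, this gives $g\le\Dec\Enc g\le\Dec b'\le\Dec b=g$.

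\step{3}{Implement the network.}
Define $\Phi_\theta=\Dec(G(\theta))$, so that (b) holds. The network takes $(x,\theta)$ as input and processes $j=1,\dots,B$ in order. Between stages it carries $x$, the controls $t_1,\dots,t_r$, the current $z_j$, the current partial sum of the digits, and the current minimum in the formula for $\Dec$. Each stage uses affine maps, absolute values, minima, and maxima, whose number is bounded in terms of $d$ and $r$. ReLU neurons realize all of these exactly. Hence the width is $O(1)$ and the depth is $O(B)=O(\eps^{-d/\alpha})$, which proves (a).

\step{4}{Lift a family of functions.}
Let $A$, $A_0$, $g$, and $p$ be as in (c). By Tietze's theorem, extend $G\circ p$ to a map $\beta':A\to Q$. Put
\[
\chi(a)=\sigma\big(1-\|\Dec\beta'(a)-g(a)\|_\infty/h\big),\qquad\beta(a)=\chi(a)\beta'(a)+(1-\chi(a))\,\Enc g(a).
\]
On $A_0$ we have $\chi=1$, and hence $\beta=G\circ p$. We claim that $\|\Dec\beta(a)-g(a)\|_\infty\le2h$ for all $a$. If $\chi(a)=0$, this follows from \eqref{eq:DE}. If $\chi(a)>0$, then $\|\Dec\beta'(a)-g(a)\|_\infty<h$. By \eqref{eq:lip}, the point $\beta(a)$ is then within $1$, in the norm $\|\cdot\|_*$, of
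\[
\chi(a)\beta'(a)+(1-\chi(a))\,\Enc\Dec\beta'(a).
\]
So \eqref{eq:lip} and \eqref{eq:fiber} give $\|\Dec\beta(a)-\Dec\beta'(a)\|_\infty\le h$, and the claim follows.

Now extend $p$ by Proposition~\ref{prop:G}. By \eqref{eq:lip},
\[
\|\Phi_{p(a)}-g(a)\|_\infty\le(C_r+2)h\le\eps,
\]
which proves (c). Finally, take $A$ to be a point, $A_0=\emptyset$, and $g=\widetilde f$. This gives an approximation of $f\in\F$ within $(C_r+3)h\le\eps$, so $\Phi$ is $\eps$-universal.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:G}}\label{sec:prop}

We need three lemmas. The first shows that $G(\theta)$ is always close to a vertex of $Q$.

\begin{lemma}\label{lem:soft}
Run the recursion in \eqref{eq:z} with any $v\in\R$ and $c\in[0,\infty)^B$. If $|z_j|<\frac12$ and $c_j=0$, then $z_{j+1}<-1$ and $z_l>1$ for all $l\ge j+2$. Consequently, for each $\theta\in\R^{2r+1}$, at most $r+1$ indices $j\le B$ satisfy $|z_j|<\frac12$.
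\end{lemma}

\begin{proof}
We have $z_{j+1}=4|z_j|-3<-1$, and $|z_l|>1$ implies $z_{l+1}>1$. In particular, at most one index has both $|z_j|<\frac12$ and $c_j=0$. By \eqref{eq:a} and \eqref{eq:c}, at most $r$ indices have $c_j>0$.
\end{proof}

For a pattern $\pi\in\{1,-1,0,*\}^B$, let $X_\pi$ be the set of $\theta\in\R^{2r+1}$ such that
\begin{equation}\label{eq:pattern}
z_j\ge0\ \text{ if }\pi_j=1,\qquad z_j\le0\ \text{ if }\pi_j=-1,\qquad z_j=0\ \text{ if }\pi_j=0.
\end{equation}
No condition is imposed where $\pi_j=*$.

\begin{lemma}\label{lem:pattern}
If $\pi$ has $q$ zeros, then $X_\pi$ is $(r-q-1)$-connected.
\end{lemma}

\begin{proof}
We use induction on the number of stars. Replacing one star by $1$ and by $-1$ writes $X_\pi$ as a union of two sets, whose intersection is obtained by replacing that star by $0$. All these sets are finite unions of closed convex polyhedra, so they are subcomplexes of a common triangulation. The induction step therefore follows from (F2). It remains to treat a pattern without stars, and we may assume $q\le r$. Let $J=\{j:\pi_j=0\}$.

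\step{1}{Find a control of smallest support.}
Let $Y$ be the set of $(v,c)\in\R\times[0,\infty)^B$ whose recursion satisfies \eqref{eq:pattern}. Under \eqref{eq:pattern} we have $|z_j|=\pi_jz_j$. So $Y$ is equally described by \eqref{eq:pattern} and the affine recursion $z_{j+1}=4\pi_jz_j-3+c_j$. Hence $Y$ is convex.

We claim that there is $(v^*,c^*)\in Y$ such that the support $J^*$ of $c^*$ is contained in $J$, and such that $c_j>0$ for every $j\in J^*$ and every $(v,c)\in Y$.

Set $z_{B+1}=0$ and $z_j=\pi_j(z_{j+1}+3)/4$ for $j=B,\dots,1$. All these numbers lie in $[-1,1]$. Take $v=z_1$, and take $c_j=z_{j+1}+3$ for $j\in J$ and $c_j=0$ otherwise. This is a point of $Y$ with support $J$, which settles the claim if $J$ is empty.

Otherwise let $j_0=\max J$. By Lemma~\ref{lem:soft}, every point of $Y$ has $c_j>0$ for $j\in J\setminus\{j_0\}$. If every point of $Y$ also has $c_{j_0}>0$, the point just constructed proves the claim. If some point of $Y$ has $c_{j_0}=0$, then Lemma~\ref{lem:soft} shows that the entries of $\pi$ after position $j_0$, if there are any, are $-1,1,1,\dots$. By the same lemma, the constructed point stays in $Y$ when its entry $c_{j_0}$ is replaced by $0$. This proves the claim with $J^*=J\setminus\{j_0\}$.

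\step{2}{Move the controls onto rays.}
Move each $t_i$ along the straight segment to $\sum_ja_j(t_i)\,(j,1)$. This changes none of the values $a_j(t_i)$. Indeed, if they all vanish, this follows from positive homogeneity. If $t_i=(\xi,\eta)$ and $a_j(t_i)=u>0$, then at time $\lambda$ the argument of $\sigma$ in \eqref{eq:a} equals
\[
(1-\lambda)\big(\eta-2|\xi-j\eta|\big)+\lambda u=u,
\]
and the other values remain zero because at most one is positive.

Thus $X_\pi$ deformation retracts onto the subset on which each $t_i$ is a nonnegative multiple of some $(j,1)$. By setting $W_{ij}=a_j(t_i)$, we identify this subset with the space of pairs $(v,W)$ with the following properties: $W$ is a nonnegative $r\times B$ matrix with at most one nonzero entry in each row, and its vector $c$ of column sums satisfies $(v,c)\in Y$.

\step{3}{Rescale the columns.}
At time $\lambda\in[0,1]$, replace $v$ by $(1-\lambda)v+\lambda v^*$. Multiply column $j$ by $1-\lambda+\lambda c_j^*/c_j$ if $j\in J^*$, and by $1-\lambda$ otherwise. This is continuous by Step~1. The column sums become $(1-\lambda)c+\lambda c^*$, so the convexity of $Y$ keeps us in the same space.

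We obtain a deformation retraction onto the set where $(v,c)=(v^*,c^*)$. If $J^*$ is empty, this set is a point. Otherwise, normalizing the nonzero columns identifies it with the space of $|J^*|$-tuples of probability vectors in $\R^r$ with pairwise disjoint supports. Since $|J^*|\le q$, it is $(r-q-1)$-connected by (F3).
\end{proof}

A face $F$ of $Q$ corresponds to a pattern without zeros, with stars at its free coordinates. Write $U_F$ for the corresponding set $X_\pi$. By Lemma~\ref{lem:pattern}, every $U_F$ is $(r-1)$-connected. Also, $F\subseteq F'$ implies $U_F\subseteq U_{F'}$. With $\kappa=3(r+1)$, we have
\begin{equation}\label{eq:near}
\|G(\theta)-b\|_*\le\|G(\theta)-b\|_1\le\kappa\qquad\text{if }\dim F\le r+1,\ \theta\in U_F,\ b\in F.
\end{equation}
Indeed, each free coordinate contributes at most $2$. A fixed coordinate contributes at most $1$, and it contributes only if $|z_j|<\frac12$. By Lemma~\ref{lem:soft}, this happens at most $r+1$ times.

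\begin{lemma}\label{lem:fill}
Let $0\le q\le r-1$, let $u$ be a vertex of $Q$, and let $p:S^q\to\R^{2r+1}$ satisfy $\|G(p(a))-u\|_*\le\rho$ for all $a$. Then $p$ extends to $D^{q+1}$ with $\|G(p(a))-u\|_*\le\rho+2\kappa$ for all $a$.
\end{lemma}

\begin{proof}
It suffices to deform $p$ to a constant map within the stated bound. By (F1), there is a map $T$ from the $r$-skeleton of $Q$ to $\R^{2r+1}$ such that $T(F)\subseteq U_F$ for every face $F$ of that skeleton.

Triangulate $S^q$ so finely that each $z_j\circ p$ varies by less than $\frac12$ on each closed simplex $\tau$. Define a face $F_\tau$ of $Q$ as follows. Its $j$-th coordinate is fixed to $1$ if $z_j\circ p>0$ throughout $\tau$, is fixed to $-1$ if $z_j\circ p<0$ throughout $\tau$, and is free otherwise. For a free coordinate, $z_j\circ p$ vanishes somewhere on $\tau$, so $|z_j\circ p|<\frac12$ on all of $\tau$. Thus $\dim F_\tau\le r+1$ by Lemma~\ref{lem:soft}. Moreover, $p(\tau)\subseteq U_{F_\tau}$, and $\tau'\subseteq\tau$ implies $F_{\tau'}\subseteq F_\tau$.

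By (F1), there is a map $w:S^q\to Q$ that sends each $\tau$ into the $q$-skeleton of $F_\tau$. Both $p$ and $T\circ w$ send $\tau$ into $U_{F_\tau}$. The complex $S^q\times[0,1]$ has dimension at most $r$, so (F1) gives a homotopy $H$ from $p$ to $T\circ w$ with $H(\tau\times[0,1])\subseteq U_{F_\tau}$. Two applications of \eqref{eq:near} give
\[
\|w(a)-u\|_*\le\rho+\kappa,\qquad\|G(H(a,\lambda))-u\|_*\le\rho+2\kappa.
\]

Next we deform $w$ to the constant $u$. For $j=B,B-1,\dots,1$ in turn, move the $j$-th coordinate of $w(a)$ linearly to $u_j$. At any time, at most $q+1\le r$ coordinates are different from $\pm1$, so the deformation stays in the $r$-skeleton.

Consider the partial sums of the difference from $u$ during stage $j$. Those of index less than $j$ have their original values. All the others equal one convex combination of the original partial sums of indices $j-1$ and $j$, where the sum of index $0$ is zero. So the distance from $u$ in $\|\cdot\|_*$ never exceeds $\rho+\kappa$. Composing with $T$ deforms $T\circ w$ to the constant $T(u)$. By \eqref{eq:near}, the bound $\rho+2\kappa$ holds throughout.
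\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:G}]
Every $b\in Q$ is within distance $1$ of a vertex $u$ in the norm $\|\cdot\|_*$. To see this, use the usual sigma-delta rounding. Set $e_0=0$, let $u_j\in\{-1,1\}$ be a sign of $e_{j-1}+b_j$, and set $e_j=e_{j-1}+b_j-u_j$. The $e_j$ are the partial sums of $b-u$, and $|e_j|\le1$ by induction.

Subdivide $A$ so that $\beta(\tau)$ has $\|\cdot\|_*$-diameter at most $1$ for every simplex $\tau$. Then there is a vertex $u_\tau$ of $Q$ with $\|\beta(a)-u_\tau\|_*\le2$ for all $a\in\tau$. We extend $p$ over successive skeleta so that
\[
\|G(p(a))-\beta(a)\|_*\le\delta_q:=1+q(2\kappa+4)\qquad\text{on the $q$-skeleton}.
\]
On $A_0$ the error is zero. At a vertex $a$ outside $A_0$, round $\beta(a)$ to a vertex $u$ of $Q$, and use \eqref{eq:back} with $t_1=\dots=t_r=0$ to choose $p(a)$ with $G(p(a))=u$.

Now let $\tau$ be a $(q+1)$-simplex not in $A_0$. On its boundary, $\|G\circ p-u_\tau\|_*\le\delta_q+2$. Lemma~\ref{lem:fill} extends $p$ to $\tau$ with $\|G\circ p-u_\tau\|_*\le\delta_q+2+2\kappa$. So the error on $\tau$ is at most $\delta_{q+1}$. The induction ends with the bound
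\[
\delta_r=6r^2+10r+1\le6(r+1)^2.\qedhere
\]
\end{proof}

\end{document}
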